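# Hybrid Games with One Rational Player: Completeness and Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential game logic (dGL) is known to reduce to its single-player fragment dL when both players make only rational choices inside loops. It is shown that restricting *one* player in each loop suffices. This semirational fragment is equiexpressive with dL, and the calculus of Abou El Wafa and Platzer becomes complete for it relative to dL when a dependent choice schema is added.

Two lower bounds, for their language without uninterpreted symbols, show what happens with weaker axioms. With their replacement schema, or even with countable choice, relative completeness for the semirational fragment is independent of ZFC, provided ZFC is consistent. It holds if $V=L$ and fails in a ccc extension of $L$, for a loop that contains a single real choice. Without replacement, relative completeness fails outright, already for rational play.

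## 1 Introduction

A relative completeness theorem says that a program logic proves every valid formula once the truths of a simpler logic are supplied as an oracle [3]. The usual proof translates each formula into the simpler logic and derives the correctness of the translation. For hybrid games this route is blocked, because dGL is strictly more expressive than dL [12]. Abou El Wafa and Platzer [1] recover it for *rational* play. If all choices within loops are rational, every formula is provably equivalent to a dL formula. Their derivation uses a replacement schema R, which they remark can be omitted in the presence of the oracle.

Restricting both players excludes natural games. One is the splitting game by which [1] axiomatizes differential equations, where Angel picks a real midpoint and Demon picks one of two halves. Another is a controller with finitely many options that faces real-valued disturbances. This article determines how much of the theory survives when only one player in each loop is rational. Such formulas are called *semirational*.

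The reduction to dL survives, but its provability becomes sensitive to set theory. All lower bounds use the *descent formula*

$$\Theta(\eta)\;\equiv\;\big\langle\big(x:=y;\,(y:=*)^{\mathrm d}\big)^{*}\big\rangle\,\neg\eta(x,y),\tag{1}$$

where $\eta$ is a dL formula. Demon keeps naming numbers, and Angel wins once two consecutive numbers violate $\eta$. The oracle can state that no real encodes an infinite $\eta$-chain. The difficulty is to deduce from this that Angel wins.

**Contributions.** Three results are proved for the calculus of [1], whose language has no uninterpreted symbols.

1. Without R, the calculus is incomplete relative to dL even for rational play. Its descent proofs for computably enumerable relations reach only ranks below a fixed computable ordinal (Theorem 4.1). So R cannot be omitted, contrary to the remark after Theorem 8.8 of [1].
2. Semirational dGL is equiexpressive with dL, and is complete relative to dL with a dependent choice schema DC (Theorem 5.2).
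3. With R, or with countable choice AC, relative completeness for semirational dGL is independent of ZFC if ZFC is consistent (Corollary 6.2). The counterexample applies to every calculus whose soundness is provable in ZF with countable choice for reals (Corollary 6.9).

| Added schema | Rational play | Semirational play |
|---|---|---|
| none | **incomplete** | **incomplete** |
| R or AC | complete [1] | **independent of ZFC** |
| DC | complete [1] | **complete** |

*Table 1. Completeness relative to dL. Bold entries are proved here.*

**Outline.** Section 2 fixes the logic and the calculi, and Section 3 interprets them over subfields of $\mathbb R$. The three results are proved in Sections 4, 5 and 6. Section 7 discusses related work. The metatheory is ZFC.

## 2 Differential Game Logic and Choice Axioms

### 2.1 Syntax and Semantics

Formulas and games of dGL are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi,$$

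$$\alpha::=x:=*\mid x:=\theta\mid \bar x'=F\,\&\,\psi\mid\,?\varphi\mid\alpha\cup\alpha\mid\alpha;\alpha\mid\alpha^*\mid\alpha^{\mathrm d}.$$

Here $p$ is a polynomial equation or inequality, $\theta$ and $F$ are polynomial, and $\psi$ is first-order. All coefficients are rational. As in the ODE axioms of [1], an evolution carries a clock $t$ that records its duration.

A game maps a set $X$ of states to Angel's winning region $\alpha(X)$. For assignments, evolutions and tests, this is the set of states with a successor in $X$. Choice is union and sequencing is composition. The set $\alpha^{\mathrm d}(X)$ is the complement of $\alpha(X^c)$, and $\alpha^*(X)$ is the least $W$ with $X\cup\alpha(W)\subseteq W$. Demon's choice and repetition are $\alpha\cap\beta\equiv(\alpha^{\mathrm d}\cup\beta^{\mathrm d})^{\mathrm d}$ and $\alpha^\times\equiv((\alpha^{\mathrm d})^*)^{\mathrm d}$. Further, $\exists x\,\varphi\equiv\langle x:=*\rangle\varphi$ and $[\alpha]\varphi\equiv\neg\langle\alpha\rangle\neg\varphi$.

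The logic dL is the fragment without ${}^{\mathrm d}$. It defines $\mathbb N$ and $\mathbb Q$, even without loops [11].

### 2.2 Rational and Semirational Play

The *real moves* are $x:=*$ and evolutions. The *countable moves* are tests, deterministic assignments, and the rational restrictions $(x:=*;\,?x\in\mathbb Q)$ and $(\bar x'=F\,\&\,\psi;\,?t\in\mathbb Q)$. Each restriction counts as a single move.

**Definition 2.1.** A formula is *semirational* if, in every loop $\alpha^*$ occurring in it, the real moves of $\alpha$ outside tests lie either all under an even number or all under an odd number of dual operators.

This fragment contains dL, the rational fragment $\mathrm{dGL}_{\mathbb Q}$ of [1], and the formulas (1). It places no bound on the alternation of ${}^*$ and ${}^\times$.

### 2.3 Proof Calculi

The dGL calculus of [1] contains first-order reasoning with equality, monotonicity and context principles, axioms that decompose $?$, $\cup$, $;$ and ${}^{\mathrm d}$, and the unfolding axiom and induction rule for ${}^*$. Those of its axioms that are dL formulas are counted here as part of the oracle. The remaining ODE axioms are the following, read with the side conditions that make them sound.

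- $\langle\nabla\rangle$: for closed $\psi$, $\;\langle\bar x'=F\,\&\,\psi\rangle\varphi\leftrightarrow\exists\bar y,\tau,k\,(\langle\mathsf{split}^\times\rangle\top\wedge\varphi(\bar y,\tau))$. There is also a version with fixed derivative bounds $k$.
- $[\&]$: $\;[\bar x'=F\,\&\,\psi]\varphi\leftrightarrow\forall r\,([\bar x'=F](t\le r\to\psi)\to[\bar x'=F](t\le r\to\varphi))$.
- Uniqueness: $\varphi$ is reachable within $\psi_1\wedge\psi_2$ iff it is reachable within each $\psi_i$.
- Localization: $\varphi$ is reachable iff it is reachable within $\theta\le M$ for some $M$.
- Approximation: an explicit bound on the distance between two endpoints for which Angel survives $n$ rounds of $\mathsf{split}$.

In $\mathsf{split}$, Angel passes a first-order test on $(\bar x,\bar y,\tau,k)$ and picks a midpoint. Demon then picks one half, and $\tau$ is halved. For closed $\psi$, the formula $\langle\mathsf{split}^\times\rangle\top$ holds iff $\bar y$ is reached from $\bar x$ in time $\tau$ within $\psi$ and the bounds $k$ [1, Theorem 6.3].

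Write $\vdash\varphi$ if $\varphi$ is derivable in this calculus **from all valid dL formulas**.

Fix a standard arithmetical coding of sequences $(z_n)_{n\in\mathbb N}$ of reals by single reals $z$. The particular coding is immaterial, since conversions between codings are valid dL formulas. Consider the schemata

$$\begin{aligned}
\mathrm R:\quad&\forall n{\in}\mathbb N\,\exists!x\,\varphi(n,x)\to\exists z\,\forall n{\in}\mathbb N\,\varphi(n,z_n),\\
\mathrm{AC}:\quad&\forall n{\in}\mathbb N\,\exists x\,\varphi(n,x)\to\exists z\,\forall n{\in}\mathbb N\,\varphi(n,z_n),\\
\mathrm{DC}:\quad&\forall x\,\exists y\,\varphi(x,y)\to\forall x\,\exists z\,(z_0=x\wedge\forall n{\in}\mathbb N\,\varphi(z_n,z_{n+1})).
\end{aligned}$$

Here $\varphi$ is any dGL formula, parameters are allowed, and $z$ is fresh. Adding a schema gives $\vdash_{\mathrm R}$, $\vdash_{\mathrm{AC}}$ or $\vdash_{\mathrm{DC}}$. All three calculi are sound. DC derives AC, by applying it to pairs $(n,x)$, and AC derives R. Schema R is the one in [1, Section 8.2].

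## 3 Games over Subfields

Unprovability will be shown by interpreting the calculus over subfields of $\mathbb R$. The oracle sees only the sequences that are coded in the subfield, whereas loops are still evaluated as true fixpoints.

An *analytical* formula is a first-order formula of ordered rings with a predicate for $\mathbb N$. It is *arithmetical* if all its quantifiers range over $\mathbb N$. Every analytical formula can be written in dL. A subfield $K\subseteq\mathbb R$ is *arithmetically closed* if it contains every real whose Dedekind cut is arithmetically definable with parameters from $K$.

Such a field is real closed. For a polynomial ODE, existence of the solution from $u$ up to time $r$ is semidecidable from $(u,r)$, and its value is computable from $(u,r)$ [6]. So the graph of the flow is arithmetical, and $K$ is closed under flows.

In the *semantics over $K$*, states take values in $K$. Evolutions have durations in $K$, and their domain constraints are checked at all times in $K$. All other clauses are unchanged. In particular, least fixpoints are taken among all sets of $K$-valued states.

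**Lemma 3.1 (Arithmetization).** *There is a computable translation $\varphi\mapsto\varphi^\sharp$ of dL into analytical formulas such that $\varphi$ and $\varphi^\sharp$ are equivalent over every arithmetically closed $K$.*

*Proof.* A game without ${}^{\mathrm d}$ is given by a reachability relation. Translate formulas and these relations simultaneously. Evolutions use the arithmetical graph of the flow. The relation of $\alpha^*$ asserts the existence of a finite sequence of $\alpha$-steps, and finite sequences from $K$ are coded in $K$. The other cases are immediate. ∎

**Lemma 3.2 (Subfield Soundness).** *Let $K$ be arithmetically closed. Whatever is derivable from formulas valid over $K$ is valid over $K$.*

*Proof.* The semantics over $K$ is a first-order neighborhood structure. So the general axioms of game logic are valid over $K$, and the rules preserve validity over $K$ [1, Section 4.2]. It remains to check the ODE axioms.

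If Angel survives $\mathsf{split}$ over $K$, for finitely or infinitely many rounds, then she does so over $\mathbb R$, since only her choices have been restricted. Hence the approximation axiom is inherited from $\mathbb R$. Its other parts are first-order or evaluate the exponential function, and they mean the same over $K$.

Conversely, suppose $\bar y$ is reached from $\bar x$ in time $\tau$, with all data in $K$. The values of the solution at dyadic fractions of $\tau$ lie in $K$, and Angel survives forever by playing them. A closed constraint holds along a solution iff it holds at the times in $K$, and derivative bounds can be taken rational. This proves $\langle\nabla\rangle$.

Both sides of $[\&]$ say that $\varphi$ holds at each time in $K$ up to which $\psi$ has held. For uniqueness, take the shorter of the two evolutions. For localization, take an integer bound for $\theta$ on the trajectory. ∎

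Let $\Theta_{\mathbb Q}(\eta)$ be (1) with $y:=*$ replaced by its rational restriction.

**Lemma 3.3 (Descent).** *$\Theta(\eta)$ is valid over $K$ iff there is no sequence $a_0,a_1,\ldots$ of elements of $K$ such that every $\eta(a_i,a_{i+1})$ holds over $K$. The same is true of $\Theta_{\mathbb Q}(\eta)$ if $\eta$ relates only rationals.*

*Proof.* The complement of Angel's winning region is the largest set of pairs satisfying $\eta$ that contains, with each $(a,b)$, some pair $(b,c)$. This set is nonempty iff such a sequence exists. ∎

The sequence in Lemma 3.3 need not have a code in $K$.

## 4 Incompleteness without Replacement

Let $\prec_e$ be the $e$-th computably enumerable binary relation on $\mathbb N$. Let $\eta_e(x,y)$ be an arithmetical formula, computed from $e$ and written in dL, for "$x,y\in\mathbb N$ and $y\prec_e x$". Then $\Theta_{\mathbb Q}(\eta_e)$ is a $\mathrm{dGL}_{\mathbb Q}$ formula with a single loop. (Its assignment $x:=y$ can equivalently be written as a rational choice followed by a test.)

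**Theorem 4.1 (Computable Bound).** *There is a computable ordinal $\delta$ such that $\vdash\Theta_{\mathbb Q}(\eta_e)$ implies that $\prec_e$ is well-founded of rank below $\delta$. In particular, if $\prec_e$ is a computable well-order of type at least $\delta$, then $\Theta_{\mathbb Q}(\eta_e)$ is valid and $\nvdash\Theta_{\mathbb Q}(\eta_e)$.*

*Proof.* Let $\sigma_0$ be the valid dL sentence saying that $x\in\mathbb N$ is equivalent to $\langle(x:=x-1)^*\rangle x=0$ and that $\mathbb Q$ consists of the fractions of integers. Over any $K$ that satisfies $\sigma_0$, the dL definitions of $\mathbb N$ and $\mathbb Q$ are correct.

Let $I$ be the set of those $e$ for which there are a dL sentence $\sigma$ and a countable arithmetically closed $K$ such that

- $\sigma\wedge\sigma_0$ holds over $K$, and
- $\Theta_{\mathbb Q}(\eta_e)$ is derivable with $\sigma$ as its only oracle formula.

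The set $I$ is $\Sigma^1_1$. Indeed, by Lemma 3.1 the first condition asserts the existence of an enumeration of $K$ and a satisfaction relation for $(K,\mathbb N)$ with arithmetical properties. The second condition is computably enumerable.

By Lemmas 3.2 and 3.3, $\prec_e$ is well-founded for every $e\in I$. The boundedness theorem [15] states that a $\Sigma^1_1$ set of indices of well-founded computably enumerable relations has its ranks bounded by a computable ordinal. Let $\delta$ be a strict bound for $I$.

Now suppose $\vdash\Theta_{\mathbb Q}(\eta_e)$. Let $\sigma$ be the conjunction of the universal closures of the oracle formulas used. A countable elementary substructure of $(\mathbb R,\mathbb N)$ is arithmetically closed, and it satisfies $\sigma\wedge\sigma_0$ by Lemma 3.1. Thus $e\in I$. ∎

*Remark 4.2.* An instance of R is a dL formula only when $\varphi$ is one. Proposition 8.5 of [1] applies R to arbitrary rational fixpoint formulas. Theorem 4.1 shows that such instances cannot be obtained from the oracle. So Theorem 8.8 of [1] must be read with R as a schema of the calculus.

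## 5 Relative Completeness for Semirational Play

If Demon has only countable moves, a winning strategy for Angel visits only countably many states. This section turns that observation into a derivation, by induction on games.

### 5.1 Countable Witnesses

Fix a list $\bar v$ containing the variables of the games in question. A *class* is a dGL formula, viewed as a set of values $s$ of $\bar v$, with its other free variables as parameters. Write $\alpha(X)$ for the class $\langle\alpha\rangle X$. The letters $Y,Z$ range over real codes of countable, possibly empty, sets of states. Membership in a coded set is a dL formula, so coded sets are classes.

The contextual rules of [1, Section 4.4] derive, for all classes,

$$X\subseteq X'\to\alpha(X)\subseteq\alpha(X'),\qquad X\cup\alpha(W)\subseteq W\to\alpha^*(X)\subseteq W.$$

Dually, $\alpha^\times(X)$ is provably the greatest class $W$ with $W\subseteq X\cap\alpha(W)$.

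Let $a$ be a move, and if it is a test, suppose that it tests a dL formula. Then there is a dL formula $\rho_a$ such that, for all classes $X$,

$$\vdash\;s\in a(X)\leftrightarrow\exists s'\,(\rho_a(s,s')\wedge s'\in X).\tag{2}$$

This is immediate for assignments and tests. For evolutions, $[\&]$ and $\langle\nabla\rangle$ give (2) with a relation that does not depend on $X$. Taking $X$ to be a singleton shows that this relation is provably equivalent to the dL formula $\langle a\rangle\,\bar v=s'$.

Call a game *angelic* if it is generated by

$$\alpha::=a\mid q^{\mathrm d}\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\alpha;\alpha\mid\alpha^*\mid\alpha^\times,$$

where $a$ is any move, $q$ is a countable move, and all tests are dL formulas.

**Proposition 5.1 (Countable Witnesses).** *Let $\alpha$ be angelic.*

*(a) For every class $X$, $\;\vdash_{\mathrm{DC}}s\in\alpha(X)\to\exists Y\,(Y\subseteq X\wedge s\in\alpha(Y))$.*

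*(b) There is a dL formula $\alpha^\flat$ with $\;\vdash_{\mathrm{DC}}s\in\alpha(Y)\leftrightarrow\alpha^\flat(s,Y)$.*

*Proof.* Proceed by induction on $\alpha$, reasoning inside the calculus. Note first that (a) implies

$$Z\subseteq\alpha(X)\to\exists Y\,(Y\subseteq X\wedge Z\subseteq\alpha(Y)).\tag{3}$$

Indeed, AC chooses a witness for each member of $Z$, the oracle provides a code for their union, and monotonicity applies. Note also that (b) makes $Z\subseteq\alpha(Y)$ provably equivalent to a dL formula.

– *Case $a$:* By (2), a singleton $Y$ suffices for (a), and (b) is immediate.

– *Case $q^{\mathrm d}$:* By (2), $s\in q^{\mathrm d}(X)$ says that all $\rho_q$-successors of $s$ lie in $X$. This gives (b). That these successors form a coded set is a valid dL formula, which gives (a).

– *Cases $\alpha\cup\beta$ and $\alpha\cap\beta$:* For (a), take one of the two witnesses or their union, respectively. For (b), take the disjunction or conjunction of $\alpha^\flat$ and $\beta^\flat$.

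– *Case $\alpha;\beta$:* By (a) for $\alpha$ and monotonicity,

$$s\in\alpha(\beta(X))\leftrightarrow\exists Z\,(s\in\alpha(Z)\wedge Z\subseteq\beta(X)).$$

For $X=Y$ this gives (b). Applying (3) to $\beta$ gives (a).

– *Case $\alpha^\times$:* Let $W=\alpha^\times(X)$ and $s\in W$. Since $W\subseteq\alpha(W)$, (3) shows that for every $Z$ there is $Z'$ with

$$Z'\subseteq W\wedge\big(Z\subseteq W\to Z\subseteq\alpha(Z')\big).$$

Starting from $Z_0=\{s\}$, DC gives a coded sequence of sets $Z_n\subseteq W$ with $Z_n\subseteq\alpha(Z_{n+1})$. Their union witnesses the forward implication of

$$s\in\alpha^\times(X)\leftrightarrow\exists Z\,(s\in Z\wedge Z\subseteq X\wedge Z\subseteq\alpha(Z)).$$

The backward implication is coinduction. For $X=Y$ this gives (b). Any such $Z$ also satisfies $s\in\alpha^\times(Z)$, which gives (a).

– *Case $\alpha^*$:* For (a), let $W$ be the class of all $s$ with $s\in\alpha^*(Y)$ for some $Y\subseteq X$. Clearly $X\subseteq W$. If $s\in\alpha(W)$, then $s\in\alpha(Z)$ for some $Z\subseteq W$. By AC and monotonicity, $Z\subseteq\alpha^*(Y)$ for a single $Y\subseteq X$. Then $s\in\alpha(\alpha^*(Y))\subseteq\alpha^*(Y)$, so $s\in W$. Loop induction gives $\alpha^*(X)\subseteq W$.

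For (b), define a *certificate over $Y$* to be a coded sequence of states $(s_n)$ and a coded relation $\lhd$ on $\mathbb N$ with two properties:

- every nonempty coded subset of $\mathbb N$ has a $\lhd$-minimal element;
- for every $n$, either $s_n\in Y$ or $\alpha^\flat(s_n,Z)$ holds for some code $Z$ of $\{s_m:m\lhd n\}$.

The class $C$ of states that occur in some certificate over $Y$ is a dL formula. It suffices to derive $C=\alpha^*(Y)$.

Given a certificate, R provides a code for $\{n:s_n\notin\alpha^*(Y)\}$. If this set had a $\lhd$-minimal element $n$, then (b) for $\alpha$ would give $s_n\in Y\cup\alpha(\alpha^*(Y))\subseteq\alpha^*(Y)$. So the set is empty, and $C\subseteq\alpha^*(Y)$.

Conversely, the dL formulas $Y\subseteq C$ and $Z\subseteq C\wedge\alpha^\flat(s,Z)\to s\in C$ are valid. For the second, take the disjoint union of certificates for the members of $Z$. Then add $s$, with one occurrence of each member of $Z$ as its predecessors. So both formulas are supplied by the oracle. With (a) and (b) for $\alpha$ they derive $Y\cup\alpha(C)\subseteq C$, and loop induction gives $\alpha^*(Y)\subseteq C$. ∎

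### 5.2 Equiexpressiveness and Completeness

**Theorem 5.2 (Semirational Completeness).** *For every semirational formula $\varphi$ one can compute a dL formula $\psi$ with $\vdash_{\mathrm{DC}}\varphi\leftrightarrow\psi$. Hence semirational dGL and dL are equiexpressive, and $\vdash_{\mathrm{DC}}$ proves every valid semirational formula.*

*Proof.* By induction, assume that tests and postconditions are already dL formulas. Outside loops, the game axioms decompose a modality into Boolean operations and modalities for moves and loops. So it suffices to treat $\langle\alpha^*\rangle\chi$ for a dL formula $\chi$.

Push all duals inward to the moves. By Definition 2.1, this turns $\alpha^*$ or its dual into an angelic game $\beta$. Proposition 5.1 and monotonicity make $\langle\beta\rangle\chi$ provably equivalent to $\exists Y\,(Y\subseteq\chi\wedge\beta^\flat(\bar v,Y))$. In the dual case apply this to $\neg\langle\beta\rangle\neg\chi$.

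If $\varphi$ is valid, then $\psi$ is valid by soundness, so $\psi$ is an oracle formula. ∎

The restriction on the remaining player cannot be dropped, since full dGL is more expressive than dL [12].

**Proposition 5.3 (Constructible Completeness).** *If $V=L$, then $\vdash_{\mathrm R}$ proves every instance of DC, and thus every valid semirational formula.*

*Proof.* Applied to characteristic functions, R shows that every definable subset of $\mathbb N$ has a code. This yields induction on $\mathbb N$ for all dGL formulas.

Under $V=L$, the canonical well-order $<_L$ of $\mathbb R$ is analytical and its proper initial segments are countable [8]. So the oracle states that these segments are coded and that every nonempty coded set has a $<_L$-least element.

Assume $\forall x\exists y\,\varphi(x,y)$. Given $x$, take a witness and enumerate the reals up to it. The indices of the witnesses among them form a coded set. Hence there is a $<_L$-least witness, which defines a function $g$ with $\varphi(x,g(x))$. Iterates of $g$ are definable through coded finite sequences. By induction, $g^n(x)$ exists uniquely for each $n$, and R collects these values into the required sequence. ∎

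## 6 Independence of Relative Completeness

Proposition 5.3 needs a hypothesis beyond ZFC, even if R is strengthened to AC.

**Theorem 6.1 (Unprovable Descent).** *There are a dL formula $\eta(x,y)$ and, in $L$, a ccc forcing of size $\aleph_1$ such that in every generic extension $L[G]$ the formula $\Theta(\eta)$ is valid and $\nvdash_{\mathrm{AC}}\Theta(\eta)$.*

Together with Proposition 5.3 this gives:

**Corollary 6.2 (Independence).** *If ZFC is consistent, then ZFC neither proves nor refutes that every valid semirational formula is provable in $\vdash_{\mathrm R}$. The same holds for $\vdash_{\mathrm{AC}}$.*

The proof of Theorem 6.1 attaches generic reals to the nodes of a well-founded tree so that the edge relation becomes analytical. The tree is then enlarged by infinite branches. The enlargement yields a field $K$ that has the same dL theory and validates AC, but over which Demon wins the descent game.

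All trees, maps and forcing notions below are constructed in $L$. Standard facts about forcing and constructibility are in [8].

### 6.1 Two Trees

A *label* is an ordinal below $\omega_1\cdot\omega$ or the symbol $\infty$, which exceeds all ordinals. Let $T^\infty$ be the rooted tree, of height $\omega$ and with labels $\ell(t)$, that is determined as follows.

- The root has label $\infty$.
- Every node $t$ has $\omega_1$ children with each ordinal label below $\ell(t)$.
- Every node with label $\infty$ also has $\omega_1$ children with label $\infty$.

Let $T\subseteq T^\infty$ consist of the root and the nodes with ordinal labels. Then $T$ is well-founded, and $T^\infty$ has infinite branches.

Subtrees contain the root and are closed under parents. Throughout, $U$ and $U'$ stand for $T$ or $T^\infty$. Let $\mathcal I(U)$ be the directed family of countable *well-founded* subtrees of $U$. A *$k$-isomorphism* from $J\in\mathcal I(U)$ to $J'\in\mathcal I(U')$ is a tree isomorphism $f$ with

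$$\min(\ell(t),\omega_1\cdot k)=\min(\ell(f(t)),\omega_1\cdot k)\qquad\text{for all }t\in J.$$

The map that matches the two roots is a $k$-isomorphism for every $k$.

**Lemma 6.3 (Extension and Displacement).** *Let $J\subseteq J_1$ be in $\mathcal I(U)$.*

1. *Every $(k+1)$-isomorphism $f:J\to J'\in\mathcal I(U')$ extends to a $k$-isomorphism from $J_1$ to a member of $\mathcal I(U')$.*
2. *For every countable $C\subseteq U$ there is an automorphism $\pi$ of $U$ that fixes $J$ pointwise and satisfies $\pi(J_1\setminus J)\cap C=\emptyset$.*

*Proof.* (1) Let $h:J_1\to\omega_1$ be the rank function of $J_1$. For $t\in J_1\setminus J$, with last ancestor $s$ in $J$, put

$$\ell'(t)=\begin{cases}\ell(t)&\text{if }\ell(s)<\omega_1\cdot(k+1),\\ \min(\ell(t),\,\omega_1\cdot k+h(t))&\text{otherwise.}\end{cases}$$

These are ordinal labels, and they decrease strictly along edges. They are below $\ell(f(s))$, which equals $\ell(s)$ in the first case and is at least $\omega_1\cdot(k+1)$ in the second. They agree with $\ell$ after truncation at $\omega_1\cdot k$. Proceeding from the root, map each $t\in J_1\setminus J$ to an unused child, with label $\ell'(t)$, of the image of its parent. Such a child exists because $J_1$ is countable.

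(2) For each node of $J_1\setminus J$ whose parent is in $J$, choose a sibling with the same label whose cone of descendants misses $J_1\cup C$. Choose distinct siblings for distinct nodes, and swap the corresponding cones. ∎

### 6.2 A Definable Generic Tree

For a pair $z$ of sequences, $z|m$ is the pair of their initial segments of length $m$. A *predictor* is a function $d$ with $d(m)\in\omega^m\times\omega^m$ for all $m\ge1$. A pair $z\in\omega^\omega\times\omega^\omega$ *evades* $d$ if $z|m\ne d(m)$ for all but finitely many $m$.

Define predictors $d_\gamma$, for $\gamma<\omega_1$, by recursion in $L$. Let $M_\gamma$ be the least level of $L$ that satisfies $\mathrm{ZFC}^-$ and contains $(d_\beta)_{\beta<\gamma}$. Let $d_\gamma$ be the $<_L$-least predictor that is Cohen generic over the countable model $M_\gamma$. The models $M_\gamma$ increase and have union $L_{\omega_1}$. By the product lemma,

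$$\text{every finite tuple of distinct }d_\beta\text{ with }\beta\ge\gamma\text{ is Cohen generic over }M_\gamma.\tag{4}$$

Put $D_\gamma=\{d_\beta:\beta<\gamma\}$ and $D=D_{\omega_1}$. Let $E$ be the set of pairs that evade every $d\in D$. Since $D$ is $\Sigma_1$-definable over $L_{\omega_1}$ without parameters, it is $\Sigma^1_2$, and $E$ is $\Pi^1_2$. Identify $\omega^\omega$ with the irrationals in $(0,1)$ by continued fractions, and **let $\eta$ be this definition of $E$, written in dL**.

For any subtree $J\subseteq T^\infty$, a condition $p\in\mathbb P(J)$ consists of

- a finite subtree $S_p\subseteq J$ and a length $n_p\in\omega$,
- sequences $c^p_t\in\omega^{n_p}$ for $t\in S_p$, and
- a finite set $B_p\subseteq D$.

For an edge $e=(s,t)$ from a parent to a child, write $c^p_e=(c^p_s,c^p_t)$. Let $q\le p$ if each component of $q$ extends that of $p$ and

$$c^q_e|m\ne d(m)\qquad\text{for all edges }e\text{ of }S_p,\ \ d\in B_p,\ \ n_p<m\le n_q.\tag{5}$$

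Nodes and predictors can be added to a condition freely. Sequences can be lengthened with *fresh values*: the last entry of $c_t|m$ is chosen so that it occurs in none of the finitely many relevant $d(m)$. This ensures (5) for the edge ending in $t$. Thus a generic filter gives pairwise distinct reals $c_t$, and $c_e\in E$ for every edge $e$.

Two conditions of equal length that agree on their common nodes are compatible. So $\mathbb P(J)$ is ccc by the $\Delta$-system lemma.

Let $p|J$ be $p$ with the nodes outside $J$ removed. The following amalgamation property holds:

$$r\le p|J\ \text{ and }\ S_r\cap S_p\subseteq J\quad\Longrightarrow\quad r\text{ and }p\text{ are compatible}.\tag{6}$$

To see this, add the nodes of $S_p\setminus J$ to $r$ and lengthen their sequences to $n_r$ with fresh values. Edges of $S_p$ inside $J$ satisfy (5) because $r\le p|J$. Every other edge of $S_p$ ends outside $J$.

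By (6), $\mathbb P(J)$ is a complete subforcing of $\mathbb P(J')$ whenever $J\subseteq J'$. For a generic filter $G$ write $G_J=G\cap\mathbb P(J)$.

**Lemma 6.4 (Edge Definability).** *If $G$ is $\mathbb P(T)$-generic over $L$, then in $L[G]$ the set $E$ consists exactly of the pairs $c_e$ for edges $e$ of $T$.*

*Proof.* Let $z\in L[G]$ be a pair different from all $c_e$. By the chain condition, $z\in L[G_J]$ for some $J\in\mathcal I(T)$. Take a $\mathbb P(J)$-name $\dot z$ for $z$, and $p_0\in G_J$ forcing that $\dot z$ differs from $c_e$ for every edge $e$ of $J$. For each $m$ take a maximal antichain $A_m$ of conditions deciding $\dot z|m$.

Replace $J$ by an isomorphic tree whose nodes are integers. Then for some $\gamma$, the model $M_\gamma$ contains $J$, $p_0$ and the sequence $(A_m)$ with the decided values. Choose $\gamma$ so large that $p_0$ and the members of all $A_m$ use only predictors in $D_\gamma$. It will be shown that $p_0$ forces $\dot z$ not to evade $d_\gamma$.

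Fix $p\le p_0$ with $d_\gamma\in B_p$, and fix $m_0\in\omega$. List $B_p\setminus D_\gamma$ as $b_1=d_\gamma,b_2,\ldots,b_j$. Let $p^-$ be $p$ without these predictors. Then $p^-\le p_0$ and $p^-\in M_\gamma$.

Call a tuple $(u_1,\ldots,u_j)$ of initial segments of predictors, of common length $n$, *good* if there is $q\le p^-$ with $n_q=n$ and $B_q\subseteq D_\gamma$ such that

1. $c^q_e|i\ne u_l(i)$ for all edges $e$ of $S_p$, all $l\le j$ and all $n_p<i\le n$;
2. for some $m$ with $m_0<m\le n$, the condition $q$ extends a member of $A_m$ that decides $\dot z|m$ to be $u_1(m)$.

The set of good tuples belongs to $M_\gamma$.

This set is dense. Take any tuple $\bar u$ of length $k\ge\max(m_0,n_p)$. Lengthen $p^-$ to a condition $p'$ of length $k$, using values that are fresh for $B_{p^-}$ and for $\bar u$. Since $p'\le p_0$ and $S_p$ is finite, there are $m>k$ and $q\le p'$ with the following properties: $n_q\ge m$, and $q$ extends some $a\in A_m$ whose decided value $w$ differs from $c^q_e|m$ for every edge $e$ of $S_p$. Remove from $B_q$ all predictors outside $D_\gamma$. The result still extends $p'$ and $a$. Now extend $\bar u$ to length $n_q$ by setting $u_1(m)=w$ and making every other new entry $u_l(i)$ different from the finitely many $c^q_e|i$. The extended tuple is good.

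By (4), an initial segment of $(b_1,\ldots,b_j)$ is good. Add $b_1,\ldots,b_j$ to its witness $q$. The resulting condition extends $p$ by property 1, and it forces $\dot z|m=d_\gamma(m)$ for some $m>m_0$ by property 2. Such conditions are therefore dense below $p_0$ for every $m_0$. Hence $z\notin E$. ∎

### 6.3 Elementary Equivalence

In a $\mathbb P(U)$-generic extension define

$$K_U=\bigcup_{J\in\mathcal I(U)}\big(\mathbb R\cap L[G_J]\big).$$

This is a directed union, so $K_U$ is an arithmetically closed field. By the chain condition, $K_T$ contains all reals of the $\mathbb P(T)$-extension. Write $\Vdash_U$ for forcing with $\mathbb P(U)$.

**Lemma 6.5 (Restriction).** *Let $J\in\mathcal I(U)$. Let $\Phi$ be a statement whose parameters are elements of $L$, $\mathbb P(J)$-names and the canonical name for $K_U$. If $p\Vdash_U\Phi$, then $p|J\Vdash_U\Phi$.*

*Proof.* Let $r\le p|J$. By Lemma 6.3(2), there is an automorphism $\pi$ that fixes $J$ pointwise and moves $S_p\setminus J$ off $S_r$. It permutes $\mathcal I(U)$, so it preserves all parameters of $\Phi$. Thus $\pi p\Vdash_U\Phi$. Since $(\pi p)|J=p|J$, the conditions $\pi p$ and $r$ are compatible by (6). So no extension of $p|J$ forces $\neg\Phi$. ∎

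A tree isomorphism $f:J\to J'$ induces an isomorphism $\mathbb P(J)\to\mathbb P(J')$, and so it acts on names.

**Lemma 6.6 (Transfer).** *Let $\varphi$ be analytical with at most $k$ nested real quantifiers, and let $f:J\to J'$ be a $k$-isomorphism with $J\in\mathcal I(U)$ and $J'\in\mathcal I(U')$. For $p\in\mathbb P(J)$ and any tuple $\dot a$ of $\mathbb P(J)$-names for reals,*

$$p\Vdash_U K_U\models\varphi(\dot a)\quad\text{iff}\quad fp\Vdash_{U'}K_{U'}\models\varphi(f\dot a).$$

*Proof.* By induction on $\varphi$, simultaneously for all the other data.

– *Atomic formulas:* Their truth depends only on $G_J$, and $\mathbb P(J)$ is a complete subforcing.

– *Conjunction and $\forall n{\in}\mathbb N$:* Immediate from the induction hypothesis.

– *Case $\neg\varphi$:* By Lemma 6.5, $p$ forces $\neg\varphi$ iff no $q\le p$ in $\mathbb P(J)$ forces $\varphi$. Apply the induction hypothesis to these $q$.

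– *Case $\forall x\,\varphi$:* The condition $p$ forces this iff it forces $\varphi(\dot a,\dot x)$ for every $J_1\supseteq J$ in $\mathcal I(U)$ and every $\mathbb P(J_1)$-name $\dot x$ for a real. Suppose it does. Let $J'_1\supseteq J'$ be in $\mathcal I(U')$, and let $\dot y$ be a $\mathbb P(J'_1)$-name for a real. By Lemma 6.3(1), extend $f^{-1}$ to a $(k-1)$-isomorphism $g$ on $J'_1$. Then $p$ forces $\varphi(\dot a,g\dot y)$, so $fp$ forces $\varphi(f\dot a,\dot y)$ by the induction hypothesis. The converse is symmetric. ∎

From now on, let $G$ be $\mathbb P(T)$-generic over $L$. In a further extension, take a $\mathbb P(T^\infty)$-generic $H$ with $H_T=G$. Let $K=K_{T^\infty}$, computed in $L[H]$.

**Corollary 6.7 (Same Oracle).** *Every dL formula that is valid in $L[G]$ is valid over $K$. Moreover, $\eta(c_s,c_t)$ holds over $K$ for every edge $(s,t)$ of $T^\infty$.*

*Proof.* By Lemma 3.1 it suffices to consider analytical formulas. A sentence that is true in $K_T$ is forced by some $p\in G$. By Lemma 6.5, assume that $S_p$ contains only the root. Apply Lemma 6.6 to the map that matches the roots. Since $p\in H$, the sentence holds in $K$.

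Given an edge $(s,t)$ of $T^\infty$ and any $k$, Lemma 6.3(1) gives a $k$-isomorphism $f$ from the path ending in $t$ onto a subtree of $T$. The trivial condition of $\mathbb P(T)$ forces $\eta^\sharp(c_{f(s)},c_{f(t)})$. Lemma 6.6 transfers this to $\eta^\sharp(c_s,c_t)$ when $k$ is large enough. ∎

### 6.4 Countable Choice

**Lemma 6.8 (Countable Choice).** *Let $A\subseteq\mathbb N\times K$ be definable in $L[H]$ from $K$, elements of $L$ and finitely many elements of $K$. Suppose that every section of $A$ is nonempty. Then for some $J^*\in\mathcal I(T^\infty)$, the model $L[H_{J^*}]$ contains a sequence $(x_n)$ with $(n,x_n)\in A$ for all $n$.*

*Proof.* Choose $J\in\mathcal I(T^\infty)$ such that the parameters from $K$ have $\mathbb P(J)$-names. Let $\Phi(n,x)$ define $A$ using these names.

Work in $L$. For each $n$, consider the conditions that force $\Phi(n,\dot x)$ for some name $\dot x$ for a real over a member of $\mathcal I(T^\infty)$. Choose an antichain $(p_{ni})_i$ that is maximal among them. It is countable. Choose corresponding $\mathbb P(J_{ni})$-names $\dot x_{ni}$, where $J\cup S_{p_{ni}}\subseteq J_{ni}\in\mathcal I(T^\infty)$.

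By Lemma 6.3(2), choose automorphisms $\pi_{nik}$, for $k\in\omega$, that fix $J$ pointwise and make all the sets $\pi_{nik}(J_{ni}\setminus J)$ pairwise disjoint. Let $J^*$ be the union of $J$ and all the trees $\pi_{nik}(J_{ni})$. A branch that leaves $J$ stays in one of these trees. So $J^*$ is well-founded, and $J^*\in\mathcal I(T^\infty)$.

Fix $n$. Since the $n$-th section of $A$ is nonempty, $H$ contains some $p_{ni}$. For any $r\le p_{ni}|J$, the finite set $S_r$ misses $\pi_{nik}(J_{ni}\setminus J)$ for some $k$. By (6), $r$ is compatible with $\pi_{nik}p_{ni}$. So $H$ contains one of the conditions $\pi_{nik}p_{ni}$, and this condition forces $\Phi(n,\pi_{nik}\dot x_{ni})$. Thus every section of $A$ meets $L[H_{J^*}]$.

By Lemma 6.5, for a $\mathbb P(J^*)$-name $\dot x$ the statement $\Phi(n,\dot x)$ is true iff some condition in $H_{J^*}$ forces it. Hence $A\cap L[H_{J^*}]$ belongs to $L[H_{J^*}]$. Apply the axiom of choice in that model. ∎

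### 6.5 The Unprovable Game

*Proof of Theorem 6.1.* The forcing is $\mathbb P(T)$. By Lemma 6.4 and the distinctness of the $c_t$, an infinite $\eta$-chain in $L[G]$ would give an infinite branch of $T$. So $\Theta(\eta)$ is valid in $L[G]$ by Lemma 3.3.

Now work in $L[H]$. By Corollary 6.7, all oracle formulas of $L[G]$ are valid over $K$. A relation defined over $K$ by a dGL formula is definable from $K$ and the parameters. So Lemma 6.8 applies to it, and the resulting sequence has a code in $K$. Thus all instances of AC are valid over $K$.

A derivation of $\Theta(\eta)$ in $L[G]$ would therefore make $\Theta(\eta)$ valid over $K$, by Lemma 3.2. But by Corollary 6.7, the reals $c_t$ along an infinite branch of $T^\infty$ form an $\eta$-chain over $K$. This contradicts Lemma 3.3. ∎

The counterexample does not depend on the particular axioms of the calculus. Let $\mathrm{AC}_\omega(\mathbb R)$ be the set-theoretic axiom of countable choice for sets of reals.

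**Corollary 6.9 (Other Calculi).** *Consider any calculus for dGL with finite, decidable derivations such that $\mathrm{ZF}+\mathrm{AC}_\omega(\mathbb R)$ proves that everything derivable from valid dL formulas is valid. In $L[G]$, this calculus does not derive the valid formula $\Theta(\eta)$ from valid dL formulas.*

*Proof.* Every element of the ZF model $L(K)$ is definable in $L[H]$ from $K$, ordinals and finitely many elements of $K$. Applying Lemma 6.8 to the sequence of dyadic approximations of a real in $L(K)$ shows that this real lies in $K$. Applying it to sequences of nonempty sets of reals shows that $L(K)\models\mathrm{AC}_\omega(\mathbb R)$.

Least fixpoints are obtained by transfinite iteration, which is absolute. So validity in $L(K)$ is validity over $K$. In $L(K)$, therefore, the oracle formulas of $L[G]$ are valid, $\Theta(\eta)$ is not valid, and the calculus is sound. ∎

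## 7 Related Work

The closest result is the reduction of rational dGL to dL [1, Theorems 8.1 and 8.8]. It encodes the countable set of all reachable states. In a semirational game this set can be uncountable, so Section 5 selects countable witnesses instead. The semantic fact behind Proposition 5.1(a), that $\aleph_1$-continuous operators are closed under both fixpoints, appears in the work of Gouveia and Santocanale on the modal $\mu$-calculus [5].

Platzer proved dGL complete relative to differentially expressive logics [12, 13]. Those calculi have uninterpreted symbols and uniform substitution. With these features, R and DC are substitution instances of valid single-player formulas. The lower bounds here concern the interpreted language of [1] and do not conflict with those theorems.

The role of computable ordinals in termination proofs under countable nondeterminism was established by Apt and Plotkin [2]. The proof of Theorem 4.1 adapts a classical use of Spector's boundedness theorem [15]. It parallels Kreisel's observation that adding true sentences of low complexity does not increase the provable well-orders of a theory; see [14].

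Friedman, Gitman and Kanovei [4], rediscovering a construction of Kanovei, used a tree of Jensen reals to obtain a model with countable choice in which $\Pi^1_2$ dependent choice fails. The use of a definable generic tree, and of its countable well-founded subtrees to secure countable choice, is taken from their work. Their model cannot serve here, because it falsifies an analytical theorem of ZFC and hence an oracle formula. The labels and Lemma 6.6 produce a failure of well-foundedness that no analytical sentence detects.

The forcing of Section 6.2 is a variant of the almost disjoint coding used by Harrington [7]. Lemma 6.4 plays the role of the uniqueness theorem of Kanovei and Lyubetsky for products of Jensen forcing [9]. Back-and-forth arguments with truncated ranks are classical in proofs that well-order is undefinable [10].

## 8 Conclusion

Hybrid games exceed the expressive power of dL only when both players make real choices within one loop. With dependent choice, the reduction for all other games is provable. With replacement or countable choice, ZFC does not decide whether it is provable, assuming ZFC is consistent. Without replacement, completeness fails even for rational games. The sound schema DC is therefore a useful addition to the calculus of [1], and it extends relative completeness to the splitting games that characterize differential equations.

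It remains open here whether projective determinacy implies that R suffices for semirational completeness.
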